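# Sharp Coherence-Rank Conditions for Uniqueness and Recovery of Sparsest Solutions of Underdetermined Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao bounded the spark of a matrix in terms of its mutual coherence $\mu$, sub-mutual coherence $\nu$, coherence rank $\alpha$ and sub-coherence rank $\beta$, assuming $\alpha\mu\le1$ and $\beta\mu<1$. We prove a continued-fraction bound that uses the ranks of all rows of the Gram matrix, measured at any level $\nu$. For Zhao's four parameters it has a closed form, needs no upper bound on $\alpha$, and is strictly stronger than his bound whenever $\beta<\alpha$. Outside a window of $\beta$ consecutive values, its ceiling is the least spark in the corresponding class of matrices. Every solution certified by the new bound is also the unique solution of a weighted $\ell_1$-problem whose weights can be computed from the matrix. The same method improves the Babel and sub-Babel conditions.

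## 1 Introduction

Let $A$ be a real $m\times n$ matrix with $m<n$. We study when a solution of
$$Ax=b$$
has fewer nonzero entries than every other solution. The number of nonzero entries of $x$ is written $\|x\|_0$. Rescaling columns does not affect this question, so the columns $a_1,\dots,a_n$ are taken to be unit vectors. The size of a smallest linearly dependent set of columns is denoted by $\mathrm{Spark}(A)$.

**Theorem 1.1** ([4]). *A solution of $Ax=b$ with $\|x\|_0<\mathrm{Spark}(A)/2$ is the unique sparsest solution.*

In practice the spark has to be replaced by a computable lower bound. Put $c_{ij}=|a_i^Ta_j|$ for $i\ne j$ and $c_{ii}=0$. The mutual coherence $\mu(A)=\max c_{ij}$ gives the classical estimate [4, 7]
$$\mathrm{Spark}(A)\ge 1+1/\mu(A).\tag{1}$$

Zhao [13] refined (1) with three more quantities. The sub-mutual coherence $\mu^{(2)}(A)$ is the largest $c_{ij}$ below $\mu(A)$. Count the entries equal to $\mu(A)$ in each row of $(c_{ij})$. The two largest counts, with multiplicity, are the coherence rank $\alpha(A)$ and the sub-coherence rank $\beta(A)$.

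**Theorem 1.2** ([13, Theorem 2.5]). *Write $\mu,\nu,\alpha,\beta$ for $\mu(A),\mu^{(2)}(A),\alpha(A),\beta(A)$, and let $\delta=\mu-\nu$. If $\alpha\mu\le1$ and $\beta\mu<1$, then $\nu>0$ and*
$$\mathrm{Spark}(A)\ge\Psi_Z:=1+\frac{2(1-\alpha\beta\delta^2)}{\nu\left\{\delta(\alpha+\beta)+\sqrt{\delta^2(\alpha-\beta)^2+4}\right\}}.\tag{2}$$

Other estimates use partial row sums. Let $f_i(q)$ be the sum of the $q$ largest numbers $c_{ij}$, $j\ne i$. The two largest of $f_1(q),\dots,f_n(q)$ are the Babel function $\mu_1(q)$ and the sub-Babel function $\mu_1^{(2)}(q)$.

**Theorem 1.3** ([12], [13, Section 3]). *For every $A$,*
$$\mathrm{Spark}(A)\ge\min\{q:\mu_1(q-1)\mu_1^{(2)}(q-1)\ge1\}\ge\min\{q:\mu_1(q-1)\ge1\}.\tag{3}$$

Gharibi's bound [6] adds the largest $c_{ij}$ over all pairs, so it does not exceed the last term of (3). Kuppinger, Durisi and Bölcskei [9] use the coherences of two parts of the matrix. Liu, Zhu and Peng [10] obtain coherence bounds from Weyl's theorem. We make no term-by-term comparison with [9, 10]. Our sharpness results instead apply to every bound that depends only on the data used here.

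Spectral radius estimates can also be applied. Consider an irreducible nonnegative matrix with zero diagonal, entries at most $\mu$, and two largest row sums $R_1\ge R_2$. The inequality of Duan and Zhou [5] shows that its spectral radius can reach $1$ only if
$$R_2+\mu R_1\ge1+\mu.\tag{4}$$

Finally, certificates that solve optimization problems on the whole matrix [8, 11] use more information, and may do better on a particular matrix. Our question is the one raised by Theorem 1.2: *how large a spark do the two coherence levels and the coherence ranks force?*

Our main result, Theorem 2.5, gives a bound for an arbitrary sequence of ranks. Its consequences include the following.

* The hypothesis $\alpha\mu\le1$ can be dropped. The bound (1) improves as soon as $\beta\mu<1$, and the gain over (3) can be an arbitrarily large factor.
* Under the hypotheses of Theorem 1.2, a gap between $\alpha$ and $\beta$ lowers (2) by at least $(\alpha-\beta)\delta/(3\nu)$. It lowers the new bound by less than $2$.
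* The new bound is attained under explicit conditions, which for Zhao's parameters exclude only a window of $\beta$ values.
* The certified solution can be found by linear programming.

Zhao's proof rests on Brauer's eigenvalue theorem. We use instead a rearrangement argument that compares all admissible Gram matrices with one model matrix. Nested neighbourhoods as extremal patterns go back to Brualdi and Hoffman [2], and comparison with a model matrix is also the approach of Cheng and Weng [3]. We apply the comparison to the capacities of Shtok and Elad [11].

Section 2 proves the bound, its sharpness and the recovery statement. Section 3 treats Babel functions, and Section 4 lists what remains open.

## 2 Sharp conditions for uniqueness of sparsest solutions

We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $\rho(M)$ for the spectral radius of $M$. We also put $M[k,l]=\sum_{i\le k}\sum_{j\le l}M_{ij}$.

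### 2.1 Row ranks, coherence profiles, and admissible orders

Fix $0<\nu<\mu\le1$ and let $\delta=\mu-\nu$. If $\mu(A)\le\mu$, define
$$W_{ij}=\frac{\max\{c_{ij}-\nu,0\}}{\delta}\in[0,1],\qquad d_i=\sum_jW_{ij}.$$
We call $d_i$ the *rank of row $i$*. The matrix $W$ is symmetric with zero diagonal, and $c_{ij}\le\nu+\delta W_{ij}$.

When $\mu=\mu(A)$ and $\mu^{(2)}(A)\le\nu<\mu$, the two largest row ranks are $\alpha(A)$ and $\beta(A)$. Lower levels $\nu$ are allowed too, which is useful when many $c_{ij}$ are close to $\mu(A)$.

**Definition 2.1.** *A coherence profile $P$ consists of $\mu$, $\nu$ and a sequence $\alpha_1\ge\alpha_2\ge\dots\ge0$. The class $\mathcal M(P)$ contains all matrices with unit columns and more columns than rows such that $\mu(A)\le\mu$ and, for each $i$, the $i$th largest row rank is at most $\alpha_i$. The least spark in $\mathcal M(P)$ is denoted by $\sigma(P)$.*

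An integer $r\ge1$ is a *depth* for $P$ if $\alpha_1,\dots,\alpha_r$ are integers and $\alpha_r\ge r-1$. The value $r=0$ is always a depth. For a depth $r$ and an integer $p\ge\max\{r,1\}$, put
$$s_0=p-1,\qquad s_j=\min\{\alpha_j,p-1\}\quad(1\le j\le r),\qquad s_{r+1}=r-1.$$
The sets $V_j=\{i:s_{j+1}+1<i\le s_j+1\}$, $0\le j\le r$, partition $\{r+1,\dots,p\}$. Some of them may be empty. Set
$$\varepsilon=\frac{\delta}{1+\mu},\qquad \eta_i=1+\nu-(\alpha_i-j)\delta\quad(i\in V_j),\qquad t_j=\sum_{i\in V_j}\frac{\delta}{\eta_i},$$
and form the continued fraction
$$g_r=1+t_r,\qquad g_{j-1}=t_{j-1}+\frac{g_j}{1-\varepsilon g_j}\quad(j=r,\dots,1).\tag{5}$$

**Definition 2.2.** *The order $p$ is admissible at depth $r$ if all $\eta_i$ are positive, $\varepsilon g_j<1$ for $j=r,\dots,1$, and $\nu g_0<\mu$.*

This test takes $O(p)$ arithmetic operations. It comes from the following symmetric $p\times p$ matrix $W^*$:

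* $W^*_{ij}=W^*_{ji}=1$ if $i\le r$, $j\ne i$ and $j\le s_i+1$;
* $W^*_{ii}=\alpha_i-j$ if $i\in V_j$;
* all other entries are zero.

Thus the first $r$ indices are mutually joined, and an index in $V_j$ is joined to $1,\dots,j$. Diagonal entries may be negative.

For $i\le l$, the first $l$ entries of row $i$ sum to $\min\{\alpha_i,l-1\}$ if $i\le r$, and to $\alpha_i$ if $i>r$. Hence
$$W^*[k,l]\ge\sum_{i\le k}\min\{\alpha_i,l-1\}\qquad(k\le l\le p).\tag{6}$$
Our model matrices are
$$C^*=\nu(J-I)+\delta W^*,\qquad G^*=I-C^*.$$

### 2.2 Profile-based lower bounds for Spark(A)

We need a standard fact about M-matrices.

**Theorem 2.3** ([1, Chapter 6]). *A real symmetric matrix $H$ with nonpositive off-diagonal entries is positive definite if and only if $H\zeta=\mathbf 1$ has a solution with all entries positive.*

**Lemma 2.4.** *The order $p$ is admissible at depth $r$ if and only if $G^*$ is positive definite.*

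*Proof.* Let $H=(1+\nu)I-\delta W^*$, so that $G^*=H-\nu J$. For $\zeta\in\mathbb R^p$ put
$$Y_j=1+\sum_{i\le j}\zeta_i\quad(0\le j\le r),\qquad X_j=1+\sum_{i\le s_j+1}\zeta_i\quad(0\le j\le r+1).$$
Then $Y_0=1$ and $X_{r+1}=Y_r$. Row by row, the system $H\zeta=\delta\mathbf 1$ reads
$$\zeta_j=\varepsilon X_j\quad(1\le j\le r),\qquad \eta_i\zeta_i=\delta Y_j\quad(i\in V_j).\tag{7}$$

Suppose that (7) has a positive solution. Then all $\eta_i$ are positive, and
$$X_j=X_{j+1}+t_jY_j\quad(0\le j\le r),\qquad Y_{j-1}=Y_j-\varepsilon X_j\quad(1\le j\le r).$$
Downward induction gives $X_j=g_jY_j$ and, for $j\ge1$, $Y_{j-1}=(1-\varepsilon g_j)Y_j$. Therefore $\varepsilon g_j<1$ for $1\le j\le r$.

Conversely, suppose that all $\eta_i>0$ and $\varepsilon g_j<1$ for $1\le j\le r$. Define
$$Y_0=1,\qquad Y_j=\frac{Y_{j-1}}{1-\varepsilon g_j},\qquad X_j=g_jY_j,\qquad X_{r+1}=Y_r,$$
and define $\zeta>0$ by (7). Then $Y_j-Y_{j-1}=\zeta_j$, and (5) gives $X_j-X_{j+1}=t_jY_j=\sum_{i\in V_j}\zeta_i$. So $X_j$ and $Y_j$ are the partial sums introduced above, and $H\zeta=\delta\mathbf 1$.

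By Theorem 2.3, the first two requirements of Definition 2.2 hold exactly when $H$ is positive definite. In that case
$$\mathbf 1^TH^{-1}\mathbf 1=(X_0-1)/\delta=(g_0-1)/\delta.$$
Now $H-\nu J$ is positive definite if and only if $H$ is positive definite and $\nu\mathbf 1^TH^{-1}\mathbf 1<1$. The last inequality is $\nu g_0<\mu$. $\Box$

The *capacities* of $A$ [11] are
$$z_i=\max\{|h_i|:Ah=0,\ \|h\|_1=1\},\qquad i=1,\dots,n.$$
Each is the value of a linear program. We can now state the main result.

**Theorem 2.5.** *Let $A\in\mathcal M(P)$, and let $p$ be admissible at some depth. Then any $p$ or fewer capacities of $A$ have sum less than $1$. In particular, $\mathrm{Spark}(A)>p$.*

*Proof.* A null vector with $\|h\|_1=1$ satisfies $1\le\sum_{i:h_i\ne0}z_i$, so the first assertion implies the second. We may assume $n\ge p$, since a direct sum with an identity matrix adds only zero ranks and zero capacities.

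Let $Ah=0$ and $\|h\|_1=1$. From $a_i^TAh=0$ we get $|h_i|\le\sum_jc_{ij}|h_j|$. Bounding $c_{ij}$ by $\mu$, as in [4], and then by $\nu+\delta W_{ij}$, gives
$$z_i\le\frac{\mu}{1+\mu},\qquad(1+\nu)z_i\le\nu+\delta\sum_jW_{ij}z_j.\tag{8}$$

Call $i$ *heavy* if $d_i>p-1$, and *light* otherwise. Put $u_i=\mu/(1+\mu)$ for heavy $i$ and $u_i=z_i$ for light $i$. Then $u_i\ge z_i$. Number the columns so that $u_1\ge\dots\ge u_n$ and the heavy indices come first. Let $u=(u_1,\dots,u_p)^T$ and $U=\mathbf 1^Tu$. It suffices to prove $U<1$, so suppose that $U\ge1$.

Define a $p\times p$ matrix $B$ as follows. A heavy row has $B_{ii}=0$ and all other entries equal to $1$. A light row has
$$B_{ij}=W_{ij}\quad(j<p),\qquad B_{ip}=\sum_{j\ge p}W_{ij}.$$
We claim that, entrywise,
$$(1+\nu)u\le\nu U\mathbf 1+\delta Bu.\tag{9}$$
For a heavy row, this is the inequality $(1+\mu)u_i=\mu\le\mu U$. For a light row it follows from (8), because $z_j\le u_p$ for $j\ge p$.

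The matrix $B$ has two further properties.

(a) If $i\le l\le p$, then $\sum_{j\le l}B_{ij}\le\min\{d_i,l-1\}$. This is immediate if $i$ is heavy or $l<p$. If $i$ is light and $l=p$, the sum equals $d_i\le p-1$.

(b) If $j<i$, then $B_{ij}\le B_{ji}$. If $j$ is heavy, then $B_{ji}=1$, while $B_{ij}\le1$ because $j<p$. If $j$ is light, so is $i$, and $B_{ij}=W_{ji}\le B_{ji}$.

Let $k\le l$. Using in turn (b), (a), the definition of $\mathcal M(P)$, and (6), we obtain
$$B[l,k]\le B[k,l]\le\sum_{i\le k}\min\{d_i,l-1\}\le\sum_{i\le k}\min\{\alpha_i,l-1\}\le W^*[k,l]=W^*[l,k].$$

Put $y_l=u_l-u_{l+1}$ for $l<p$ and $y_p=u_p$. These numbers are nonnegative, and $u_i=\sum_{l\ge i}y_l$. Hence, for every $p\times p$ matrix $M$,
$$u^TMu=\sum_{k,l}y_ky_lM[k,l].\tag{10}$$
It follows that $u^TBu\le u^TW^*u$. Multiplying (9) by $u^T$ now gives
$$u^TG^*u=(1+\nu)u^Tu-\nu U^2-\delta u^TW^*u\le0.$$
Since $u\ne0$, this contradicts Lemma 2.4. $\Box$

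We next evaluate the test for the data of Theorem 1.2. For integers $\alpha\ge\beta\ge1$, let $P_{\alpha\beta}$ be the profile with sequence $(\alpha,\beta,\beta,\dots)$. Assume $\beta\mu<1$ and put
$$\eta=1+\nu-\beta\delta,\qquad e=(\alpha-\beta)\delta,\qquad\Delta=(1+\mu)\eta-\delta e,$$
$$\kappa=\eta+\delta-\alpha(\nu+\mu^2)=(1+\mu)(1-\alpha\mu)+e.$$
Note that $\eta=1-\beta\mu+(\beta+1)\nu>0$.

**Corollary 2.6.** *If $\beta\mu<1$, then every $A\in\mathcal M(P_{\alpha\beta})$ satisfies $\mathrm{Spark}(A)\ge\Psi$, where*
$$\Psi=\begin{cases}\dfrac{\eta}{\nu}-\dfrac{e(1+\mu+e)}{\Delta},&\kappa>0,\\[3mm]1+\dfrac{\eta+\delta}{\nu+\mu^2},&\kappa\le0.\end{cases}\tag{11}$$
*More precisely, $p$ is admissible at depth $1$ if and only if $p<\Psi$.*

*Proof.* Expanding the definitions gives
$$\mu\Delta-\nu(1+\mu)(1+\mu+e)=\delta\kappa,\tag{12}$$
so $\kappa>0$ implies $\Delta>0$. For $\Delta\ne0$, expansion also gives
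$$\alpha+1+\frac{\eta\kappa}{\nu\Delta}=\frac{\eta}{\nu}-\frac{e(1+\mu+e)}{\Delta}.\tag{13}$$

Case 1: $p\le\alpha+1$. Here $t_0=0$ and $g_1=1+(p-1)\delta/(\eta+\delta)$. Admissibility is equivalent to $g_1(\nu+\mu\varepsilon)<\mu$. Since $\nu+\mu\varepsilon=(\nu+\mu^2)/(1+\mu)$, this means
$$p<1+\frac{\eta+\delta}{\nu+\mu^2}=\alpha+1+\frac{\kappa}{\nu+\mu^2}.\tag{14}$$

Case 2: $p>\alpha+1$. Here
$$g_1=\frac{1+\mu+e}{\eta+\delta},\qquad1-\varepsilon g_1=\frac{\Delta}{(1+\mu)(\eta+\delta)}.$$
So admissibility requires $\Delta>0$, and then
$$g_0=\frac{(p-1-\alpha)\delta}{\eta}+\frac{(1+\mu)(1+\mu+e)}{\Delta}.$$
By (12), the condition $\nu g_0<\mu$ becomes $p<\alpha+1+\eta\kappa/(\nu\Delta)$.

If $\kappa\le0$, no order in Case 2 is admissible. If $\kappa>0$, every order in Case 1 is admissible. With (13) and (14), this proves the last assertion. Theorem 2.5 with $p=\lceil\Psi\rceil-1$ proves the first. $\Box$

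The next proposition compares (11) with (1) and (2).

**Proposition 2.7.** *Let $\beta\mu<1$.*

(i) *For every $\alpha$,*
$$\Psi\ge1+\frac1\mu+\frac{\delta(1-\beta\mu)}{\mu(\nu+\mu^2)}>1+\frac1\mu.$$

(ii) *If $\alpha=\beta$, then $\Psi=\Psi_Z=\eta/\nu$. If $\beta<\alpha\le1/\mu$, then*
$$\Psi>\Psi_Z,\qquad\Psi>\frac\eta\nu-2,\qquad\Psi_Z<\frac\eta\nu-\frac{e}{3\nu}.$$

*Proof.* (i) The middle expression equals the right-hand side of (14), which is $\Psi$ when $\kappa\le0$. When $\kappa>0$, compare (13) with (14), using $\nu\Delta\le\nu(1+\mu)\eta<(\nu+\mu^2)\eta$.

(ii) In both cases $\kappa>0$. Let $R(p)=\beta\delta+(p-1)\nu=1-\eta+\nu p$. By (2), $R_Z=R(\Psi_Z)$ is the positive root of $R(R+e)=1$. This settles the case $e=0$.

Let $e>0$. We have $R(\Psi)=1-e\theta$, where $\theta=\nu(1+\mu+e)/\Delta$. By (12), $\theta<\mu/(1+\mu)$. Also $R=R(\Psi)\ge\mu$, because $\Psi>2$ and $\beta\ge1$. Thus
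$$R(R+e)-1=e\big(R-\theta(1+R)\big)>0,$$
and so $\Psi>\Psi_Z$.

Next, $\eta=e+(1-\alpha\mu)+(\alpha+1)\nu>e$, which gives $\Delta>(1+\nu)e$. Moreover $e\le(\alpha-1)\mu\le1-\mu$. Hence $e(1+\mu+e)/\Delta<2$.

Finally, $e\le1$ implies $R_Z>1/2$. Therefore
$$\eta-\nu\Psi_Z=1-R_Z=\frac{eR_Z}{1+R_Z}>\frac e3.\qquad\Box$$

When $\alpha=\beta$, the improvement comes from the later ranks. This includes the typical situation in which only one pair of columns attains the mutual coherence.

**Corollary 2.8.** *If $\alpha_1\delta<1+\nu$, then $p$ is admissible at depth $0$ if and only if*
$$\sum_{i\le p}\frac{\nu}{1+\nu-\alpha_i\delta}<1.\tag{15}$$
*In particular, if exactly one pair of columns attains $\mu=\mu(A)<1$, and $\nu=\mu^{(2)}(A)$, then*
$$\mathrm{Spark}(A)\ge1+\frac1\nu-\frac{2\delta}{1+\nu-\delta}>1+\frac{1-\delta}{\nu}=\Psi_Z.\tag{16}$$

*Proof.* At depth $0$ we have $g_0=1+t_0$, so $\nu g_0<\mu$ is (15). For the second assertion, $\nu>0$ by Theorem 1.2. The strict inequality in (16) is equivalent to $\mu<1$, and so is $\Psi_Z>2$. Now solve (15) for $p\ge2$ with the sequence $(1,1,0,0,\dots)$, and apply Theorem 2.5. $\Box$

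For $\mu=0.5$ and $\nu=0.01$, the guaranteed spark rises from $52$ to $100$.

### 2.3 Sharpness of the bounds

All our examples come from one construction. Let $C$ be a symmetric $p\times p$ matrix, $p\ge2$, with zero diagonal and positive off-diagonal entries. By the Perron–Frobenius theorem, $I-C/\rho(C)$ is positive semidefinite and its kernel is spanned by a positive vector. It is therefore the Gram matrix of a $(p-1)\times p$ matrix $A_C$ with unit columns and spark $p$.

Given $r$ and $p$, a *cell* is a nonempty set $K=\{i\in V_j:\alpha_i=a\}$. We call it *realizable* if $j\le a\le j+|K|-1$.

**Theorem 2.9.** (i) *Suppose that $p\ge\max\{r,2\}$ is not admissible at depth $r$ and that all cells are realizable. Then $\mathcal M(P)$ contains a matrix of spark $p$. If in addition $p-1$ is admissible, then $\sigma(P)=p$.*

(ii) *Let $P$ be any profile with $\alpha_1$ an integer and $\alpha_1\delta\le1/2$. If $p$ is the least order that is not admissible at depth $0$, then $p\le\sigma(P)\le p+2\alpha_1+1$.*

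*Proof.* (i) The block of $W^*$ on a cell $K$ is $(a-j)I$. If $|K|=1$, this block is zero. Otherwise replace it by $(a-j)(J-I)/(|K|-1)$. The resulting matrix $W^\circ$ has zero diagonal and entries in $[0,1]$, and its $i$th row sum is at most $\alpha_i$. Put $C=\nu(J-I)+\delta W^\circ$.

By Lemma 2.4, the largest eigenvalue $\lambda$ of $C^*$ is at least $1$. Applying the Perron–Frobenius theorem to $C^*+cI$ with large $c$ shows that $\lambda$ is simple and has a positive eigenvector. Permutations within a cell preserve $C^*$, so this vector is constant on each cell.

On such vectors $C$ and $C^*$ act identically. Hence $\rho(C)=\lambda\ge1$, and $A_C\in\mathcal M(P)$. The last assertion follows from Theorem 2.5.

(ii) The lower bound is Theorem 2.5. Put
$$L=\alpha_1+1,\qquad q=L(\lceil p/L\rceil+1)\le p+2\alpha_1+1,\qquad\alpha_i'=\alpha_{L\lceil i/L\rceil}\le\alpha_i.$$
The function $\varphi(a)=\nu/(1+\nu-a\delta)$ increases on $[0,\alpha_1]$, and $\varphi(\alpha_1)\le2\varphi(0)$. Telescoping over blocks of length $L$ gives
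$$\sum_{i\le q}\big(\varphi(\alpha_i)-\varphi(\alpha_i')\big)\le L\varphi(0).$$
Since $q\ge p+L$, we also have $\sum_{i\le q}\varphi(\alpha_i)\ge1+L\varphi(0)$. By (15), $q$ is not admissible for $(\alpha_i')$. Each cell of this sequence has at least $L$ elements and is therefore realizable. Part (i) gives $\sigma(P)\le q$. $\Box$

For example, both cells of $(1,1,0,0,\dots)$ are realizable at depth $0$. So the ceiling of the new bound in (16) is the least spark for that profile.

For Zhao's parameters we obtain the following.

**Theorem 2.10.** *Let $\alpha\ge\beta\ge1$ be integers, and let $\sigma=\sigma(P_{\alpha\beta})$. In (i) and (ii), assume $\beta\mu<1$ and put $p=\lceil\Psi\rceil$.*

(i) *We have $\sigma=p$ unless $\alpha+2\le p\le\alpha+\beta+1$. Inside this window,*
$$p\le\sigma\le\min\{\alpha+\beta+2,\lceil\eta/\nu\rceil\}.$$
*Consequently $\sigma=p$ whenever $\alpha=\beta$, and $\sigma\le p+2$ whenever $\alpha\mu\le1$.*

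(ii) *Suppose that $\Psi>\alpha+\beta+1$ and $\alpha(\beta-1)$ is even. Let $q=p$ if $\beta(p-1-\alpha)$ is even, and $q=p+1$ otherwise. Then some matrix of spark $q$ has exactly*
$$\mu(A)=\mu,\qquad\mu^{(2)}(A)=\nu,\qquad\alpha(A)=\alpha,\qquad\beta(A)=\beta.$$

(iii) *If $\beta\mu\ge1$, then $\sigma=\lceil1+1/\mu\rceil$, so (1) cannot be improved on this class.*

*Proof.* (i) By Proposition 2.7, $p-1>1/\mu>\beta$. At depth $1$, the cell $V_1$ has $\min\{\alpha,p-1\}\ge\beta$ elements, so it is realizable. The set $V_0$ is empty if $p\le\alpha+1$, and is a realizable cell if $p\ge\alpha+\beta+2$. Theorem 2.9(i) thus gives $\sigma=p$ outside the window. Inside the window, it applies to the order $\alpha+\beta+2$.

We can also apply Theorem 2.9(i) at depth $0$ to the smaller sequence $(\beta,\beta,\dots)$. By (15), the order $\lceil\eta/\nu\rceil$ is not admissible. Its single cell is realizable because $\eta/\nu>\beta+1$. Hence $\sigma\le\lceil\eta/\nu\rceil$. The two consequences follow from Proposition 2.7(ii).

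(ii) A $k$-regular graph on $N$ vertices exists whenever $0\le k<N$ and $kN$ is even. We may therefore form a graph with two disjoint parts:

* $T_1$ consists of one vertex joined to every vertex of a $(\beta-1)$-regular graph on $\alpha$ vertices;
* $T_2$ is a $\beta$-regular graph on $q-1-\alpha$ vertices.

Let $C(s)$ have zero diagonal, entries $\mu$ on edges, entries $\nu$ on the other pairs within a part, and entries $s\nu$ between the parts.

The matrix $C(1)$ acts as the depth-$1$ model $C^*$ of order $q$ on vectors that are constant on cells. As in Theorem 2.9(i), $\rho(C(1))\ge1$.

Both parts have fewer than $\Psi$ vertices. If a diagonal block $D$ of $C(0)$ had $\rho(D)\ge1$, then $A_D$ would contradict Corollary 2.6. So $\rho(C(0))<1$, and by continuity $\rho(C(s))=1$ for some $s\in(0,1]$.

Take the direct sum of $A_{C(s)}$ with a pair of unit vectors in $\mathbb R^2$ whose inner product is $\nu$. This matrix has spark $q$ and the four required parameters.

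(iii) Let $k=\lceil1/\mu\rceil\le\beta$. The $k+1$ vertices of a regular simplex on the unit sphere of $\mathbb R^k$ have inner products $-1/k$. They form a member of the class with spark $k+1$. The reverse inequality is (1). $\Box$

### 2.4 Uniqueness and recovery via the coherence profile

Define weights $\omega_i=1/z_i$ if $z_i>0$, and $\omega_i=1$ otherwise. They depend only on $A$. Choosing $\ell_1$-weights from the matrix is also considered in [8], and the last step of the next proof is the usual null space argument [4, 7].

**Theorem 2.11.** *Let $A\in\mathcal M(P)$, let $p$ be admissible, and let $Ax=b$ with $\|x\|_0\le p/2$. Then $x$ is the unique sparsest solution, and it is the unique solution of*
$$\min\Big\{\sum_i\omega_i|\xi_i|:A\xi=b\Big\}.\tag{17}$$
*In particular, both conclusions hold if $A\in\mathcal M(P_{\alpha\beta})$, $\beta\mu<1$ and $\|x\|_0<\Psi/2$.*

*Proof.* Theorems 1.1 and 2.5 give the first conclusion.

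Let $Ah=0$ and $\|h\|_1=1$, and put $v_i=\omega_i|h_i|$. Then $0\le v_i\le1$ and $\sum z_iv_i=1$. If $\sum v_i\le p$, then $\sum z_iv_i$ would be at most the sum of the $p$ largest capacities, contrary to Theorem 2.5. Hence $\sum v_i>p$.

For the support $S$ of $x$ we have $\sum_{i\in S}v_i\le p/2$. So for every $\tau>0$,
$$\sum_i\omega_i|x_i+\tau h_i|-\sum_i\omega_i|x_i|\ge\tau\Big(\sum_{i\notin S}v_i-\sum_{i\in S}v_i\Big)>0.$$
The final assertion follows from Corollary 2.6. $\Box$

Whenever $\sigma(P_{\alpha\beta})=\lceil\Psi\rceil$, the condition $\|x\|_0<\Psi/2$ cannot be relaxed on this class. Indeed, split a null vector with $\lceil\Psi\rceil$ nonzero entries as $x-x'$, with disjoint supports and $\|x\|_0=\lceil\Psi/2\rceil$. Then $Ax'=Ax$ and $\|x'\|_0\le\|x\|_0$.

**Example 2.12.** Suppose that $\mu(A)=1/4$, $\alpha(A)=8$ and $\beta(A)=2$. Theorem 1.2 does not apply, and both (1) and the Babel bound equal $5$. Since $\mu_1(8)=2$ and $\mu_1^{(2)}(8)\ge1/2$, the sub-Babel bound is at most $9$, however small $\nu=\mu^{(2)}(A)$ is. In contrast, $\Psi=1/(2\nu)+O(1)$ as $\nu\to0$.

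For $\nu=0.01$ we have $\eta=0.53$, $e=1.44$, $\Delta=0.3169$ and $\Psi\approx40.78$. The comparison is as follows.

| Estimate | Guaranteed spark |
|---|---|
| Mutual coherence, or Babel function | $5$ |
| Sub-Babel function | at most $9$ |
| (4) with $R_2=\beta\delta+(p-1)\nu$, $R_1=R_2+e$ | $25$ |
| Corollary 2.6 | $41$ |

By Theorem 2.10(ii), a matrix with exactly these four parameters has spark $41$.

**Example 2.13.** The weights in (17) cannot be omitted. Let $A=[\,I_{16}\ \ \tfrac14\mathbf 1\,]$, and take $\mu=1/4$, $\nu=1/400$, $\alpha=16$ and $\beta=1$. Then $\Psi>16$, so (17) recovers every vector with at most $8$ nonzero entries.

One such vector has $x_1=\dots=x_7=-1$, $x_{17}=4$ and all other entries zero. Its $\ell_1$-norm is $11$. But $Ax=a_8+\dots+a_{16}$ has a representation of $\ell_1$-norm $9$, so unweighted $\ell_1$-minimization fails.

## 3 Improvement of sub-Babel-function-based uniqueness

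The same block sums give a test that requires no choice of the level $\nu$. Let $\mu_1^{(i)}(q)$ be the $i$th largest of $f_1(q),\dots,f_n(q)$, and define
$$E_{kl}=E_{lk}=\sum_{i\le k}\mu_1^{(i)}(l-1)\qquad(k\le l\le n).$$
Let $\Lambda(A)$ be the least $p$ for which the following linear system is feasible:
$$y\in\mathbb R^p_+,\qquad\sum_{l=1}^p l\,y_l=1,\qquad\sum_{l=1}^p\min\{k,l\}\,y_l\le\sum_{l=1}^pE_{kl}\,y_l\quad(k=1,\dots,p).\tag{18}$$
Like (3), this uses only the sorted rows of the absolute Gram matrix.

**Theorem 3.1.** *For every $A$, $\mathrm{Spark}(A)\ge\Lambda(A)$. Hence a solution with $\|x\|_0<\Lambda(A)/2$ is the unique sparsest solution.*

*Proof.* Let $p=\mathrm{Spark}(A)$, and take a null vector $h$ with $p$ nonzero entries and $\|h\|_1=1$. Number the columns so that $u_i=|h_i|$ is nonincreasing. Write $u_i=\sum_{l=i}^py_l$ with $y\ge0$. Then $\sum l\,y_l=1$.

Let $C=(c_{ij})$. Summing $u_i\le\sum_jc_{ij}u_j$ over $i\le k$ gives
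$$\sum_l\min\{k,l\}\,y_l\le\sum_lC[k,l]\,y_l.$$
For $k\le l$ we have $C[l,k]=C[k,l]\le\sum_{i\le k}f_i(l-1)\le E_{kl}$. So (18) is feasible. $\Box$

This bound is at least as strong as (3) and as every bound obtained from an admissible order.

**Proposition 3.2.** *Let $q=\Lambda(A)$.*

(i) $\mu_1(q-1)\,\mu_1^{(2)}(q-1)\ge1$.

(ii) *If $A\in\mathcal M(P)$ and $p$ is admissible for $P$, then $q>p$.*

*Proof.* Let $y$ solve (18) of order $q$, and put $u_i=\sum_{l\ge i}y_l$, so that $\sum u_i=1$. Since $E_{11}=0$, we have $q\ge2$.

(i) Write $\mu=\mu(A)$ and $R_i=\mu_1^{(i)}(q-1)$. The inequality for $k=1$ gives
$$u_1\le\mu\sum_l(l-1)y_l=\mu(1-u_1).$$
The inequality for $k=q$ then gives
$$1\le\sum_iR_iu_i\le R_2+(R_1-R_2)u_1\le\frac{R_2+\mu R_1}{1+\mu}.$$
Thus (18) also implies the condition (4). If $R_2\ge1$, the claim is clear. Otherwise, since $R_2\ge\mu$ by symmetry of $(c_{ij})$,
$$R_1\ge1+(1-R_2)/\mu\ge1/R_2.$$

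(ii) Suppose that $q\le p$, and extend $u$ and $y$ by zeros to length $p$. From $f_i(l-1)\le\nu(l-1)+\delta\min\{d_i,l-1\}$ and (6), we get $E_{kl}\le C^*[k,l]$ for $k,l\le q$. By (10) and (18),
$$u^TG^*u\le\sum_{k,l\le q}y_ky_l\big(\min\{k,l\}-E_{kl}\big)\le0.$$
This contradicts Lemma 2.4. $\Box$

By Example 2.12, the ratio of $\Lambda(A)$ to the sub-Babel bound is unbounded, even when $\mu(A)=1/4$ is fixed.

## 4 Conclusions

Among the two ranks in Theorem 1.2, it is the sub-coherence rank that decides whether the classical coherence bound can be improved: on $\mathcal M(P_{\alpha\beta})$, this is possible exactly when $\beta\mu<1$. Formula (11) gives the improvement, the continued fraction (5) extends it to all row ranks, and weighted $\ell_1$-minimization recovers solutions up to the resulting uniqueness threshold. As in [13], the bounds can also be applied after multiplying $A$ on the left by a nonsingular matrix and renormalizing the columns.

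Three questions are not settled here. Inside the window of Theorem 2.10(i), we locate the least spark only to within $\beta$, or to within $2$ under Zhao's hypotheses. For profiles with unrealizable cells, we do not determine the exact value in general. When the four parameters must be attained exactly, our construction requires the size and parity conditions of Theorem 2.10(ii).

## References

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[2] R. A. Brualdi and A. J. Hoffman, On the spectral radius of (0,1)-matrices, *Linear Algebra Appl.* 65 (1985), 133–146.

[3] Y.-J. Cheng and C.-W. Weng, A matrix realization of spectral bounds, arXiv:2307.03880.

[4] D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization, *Proc. Natl. Acad. Sci. USA* 100 (2003), 2197–2202.

[5] X. Duan and B. Zhou, Sharp bounds on the spectral radius of a nonnegative matrix, *Linear Algebra Appl.* 439 (2013), doi:10.1016/j.laa.2013.08.026.

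[6] W. Gharibi, An improved lower bound of the spark with application, arXiv:1210.5083.

[7] R. Gribonval and M. Nielsen, Sparse representations in unions of bases, *IEEE Trans. Inform. Theory* 49 (2003), 3320–3325.

[8] A. Juditsky and A. Nemirovski, On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization, *Math. Program.* 127 (2011), 57–88.

[9] P. Kuppinger, G. Durisi and H. Bölcskei, Uncertainty relations and sparse signal recovery for pairs of general signal sets, arXiv:1102.0522.

[10] H. Liu, J. Zhu and J. Peng, Two new lower bounds for the spark of a matrix, *Bull. Aust. Math. Soc.* 96 (2017), 353–360.

[11] J. Shtok and M. Elad, Analysis of basis pursuit via capacity sets, arXiv:1004.4329.

[12] J. A. Tropp, Greed is good: algorithmic results for sparse approximation, *IEEE Trans. Inform. Theory* 50 (2004), 2231–2242.

[13] Y.-B. Zhao, New and improved conditions for uniqueness of sparsest solutions of underdetermined linear systems, arXiv:1212.5682.
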